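\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumptioninner}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand\theassumptioninner{#1}\assumptioninner}{\endassumptioninner}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Finite Sample Bounds for Linear Temporal Difference
Learning with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
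\maketitle

\begin{abstract}
Linear TD($\lambda$) is a standard method for evaluating a policy.
\citet{xie2025} obtained $L^2$ convergence rates for it without assuming
linearly independent features, in the discounted and average-reward settings,
through a stochastic approximation theorem on convergence to a convex set.
This paper gives a short, self-contained proof of all three results. We
telescope the noise term along the entire past trajectory and bound each
increment by the smaller of a step size and a geometric factor. The argument
needs no look-back window, no Poisson equation, and no burn-in period. It
recovers the original rates and drops the requirement that the learning rate
parameters be large.
\end{abstract}

\section{Introduction}

Temporal difference learning (TD, \citealp{sutton1988}) estimates the value of
a policy from a single trajectory. Its classical theory with linear function
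approximation \citep{tsitsiklis1997,tsitsiklis1999} assumes linearly
independent features. Without this assumption, the fixed points form an affine
set. \citet{wang2024} proved almost sure convergence to that set in the
discounted setting. \citet{xie2025} then proved $L^2$ rates in both the
discounted and average-reward settings, as consequences of a general stochastic
approximation (SA) theorem.

The main difficulty in such bounds is that the current iterate is correlated
with the current sample. There are two usual remedies (Table~\ref{tab}). One
compares the iterate with the iterate one mixing time earlier. This requires
control of the trajectory across the window and a separate treatment of the
first steps. The other solves a Poisson equation for the noise. This requires
the solution to be Lipschitz in the iterate, which can fail under the
assumptions of \citet{xie2025} (Appendix~\ref{app:example}).

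This paper proves \textbf{the three theorems of \citet{xie2025}, at full
strength, with one telescoping sum in place of either remedy}. We write the
noise term at time $t$ as a sum of contributions from the earlier updates.
Update $k$ contributes little for two separate reasons: its size is of the
order of the step size $\alpha_k$, and by time $t$ the chain has forgotten it
up to a factor $\tau^{t-k}$. Taking the smaller bound and summing proves the SA
theorem. The applications to TD become shorter as well. One lemma describes the
solution set in both settings, and we need no decomposition of the feature
matrix, no auxiliary projected iterates, and no stationary distribution for the
eligibility trace.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\toprule
 & Limit & Treatment of the noise & Small steps\\
\midrule
\citet{srikant2019} & Point & Look-back window & Needed\\
\citet{mitra2024} & Point & Look-back window and induction & Needed\\
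\citet{xie2025} & Convex set & Look-back window & Needed\\
\citet{haque2024} & Point & Lipschitz Poisson solution & Needed\\
\citet{liu2026} & Point & Lipschitz Poisson solution & Needed\\
Theorem~\ref{thm:sa} & Convex set & Telescoping sum & Not needed\\
\bottomrule
\end{tabular}
\caption{Proofs of $L^2$ bounds for unprojected SA with Markovian noise.
``Small steps'' records whether the main recursion requires the step size to be
below a problem-dependent threshold, by assumption or after a burn-in period.}
\label{tab}
\end{table}

\section{Background}

\textbf{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm,
$d(w,U)$ for the distance from $w$ to a set $U$, and $\one$ for the all-ones
vector. The relation $a\lesssim b$ means $a\le Cb$ for a deterministic constant
$C$. This constant may depend on the problem data, on the constants in the
assumptions, and on the parameters $\alpha,\xi,c_\beta,\mu,q$ below. It never
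depends on a time index, on the offset $t_0$, on the initial iterate, or on the
argument of a function.

\textbf{Markov Decision Processes.}
Fix finite state and action sets $\fS$ and $\fA$, a transition function $p$, a
reward function $r$, and a policy $\pi$. The state $S_0$ has an arbitrary law,
and then $A_t\sim\pi(\cdot|S_t)$, $R_{t+1}=r(S_t,A_t)$, and
$S_{t+1}\sim p(\cdot|S_t,A_t)$. Let $P$ be the transition matrix of $\{S_t\}$
and $d_\pi$ its stationary distribution. Set $D\doteq\operatorname{diag}(d_\pi)$
and $r_\pi(s)\doteq\sum_a\pi(a|s)r(s,a)$.

\textbf{Linear Function Approximation.}
State $s$ has a feature vector $x(s)\in\R^d$, and its value is estimated by
$x(s)^\top w$. The matrix with rows $x(s)^\top$ is denoted by $X$. Its rank is
unrestricted.

\textbf{Discounted Setting.}
For $\gamma\in[0,1)$ and $\lambda\in[0,1]$, the eligibility trace is
$e_t\doteq\sum_{i=0}^t(\gamma\lambda)^i x(S_{t-i})$. From a fixed $w_0$, the
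algorithm iterates
\begin{equation}
w_{t+1}=w_t+\alpha_t\bigl(R_{t+1}+\gamma x(S_{t+1})^\top w_t
-x(S_t)^\top w_t\bigr)e_t. \tag{Discounted TD}\label{eq:td}
\end{equation}
With $P_\lambda\doteq(1-\lambda)(I-\gamma\lambda P)^{-1}P$ and
$r_\lambda\doteq(I-\gamma\lambda P)^{-1}r_\pi$, its solution set is
\[
W_*\doteq\{w\mid Aw+b=0\},\qquad A\doteq X^\top D(\gamma P_\lambda-I)X,\qquad
b\doteq X^\top Dr_\lambda .
\]

\textbf{Average-Reward Setting.}
Here $\gamma=1$ and $\lambda\in[0,1)$. From fixed $\hat J_0$ and $w_0$, the
algorithm also estimates the average reward $J_\pi=d_\pi^\top r_\pi$:
\begin{equation}
\begin{aligned}
\hat J_{t+1}&=\hat J_t+\beta_t(R_{t+1}-\hat J_t),\\
w_{t+1}&=w_t+\alpha_t\bigl(R_{t+1}-\hat J_t+x(S_{t+1})^\top w_t
-x(S_t)^\top w_t\bigr)e_t.
\end{aligned}\tag{Average Reward TD}\label{eq:ar}
\end{equation}
We keep the definitions of $e_t$, $A$, and $W_*$, now with
$b\doteq X^\top D(r_\lambda-\frac{J_\pi}{1-\lambda}\one)$.

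To treat the settings together, put $J\doteq0$ if $\gamma<1$ and
$J\doteq J_\pi$ if $\gamma=1$. Since
$\gamma P_\lambda-I=(I-\gamma\lambda P)^{-1}(\gamma P-I)$, in both cases
\begin{equation}\label{eq:M}
A=M(\gamma P-I)X,\qquad b=M(r_\pi-J\one),\qquad\text{where }
M\doteq\sum_{i\ge0}(\gamma\lambda)^iX^\top DP^i .
\end{equation}

\section{Main Results}\label{sec:main}

The TD results rest on two assumptions.

\begin{assumption}{MC}\label{as:mc}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}{LR}\label{as:lr}
We have $\alpha_t=\alpha/(t+t_0)^\xi$ and $\beta_t=c_\beta\alpha_t$, with
$\xi\in(\frac12,1]$, $\alpha>0$, $c_\beta>0$, and $t_0\ge2$.
\end{assumption}

Given $\kappa>0$, call a real number $q$ \emph{admissible} if $q\le2\xi-1$ and
$q<\kappa$. The directions that do not affect the TD error form the subspace
\[
\fN\doteq\{z\in\R^d\mid\gamma x(s')^\top z=x(s)^\top z\text{ for all }s,s'\}.
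\]
Thus $\fN=\ker(X)$ if $\gamma<1$, and $\fN=\{z\mid Xz\text{ is constant}\}$ if
$\gamma=1$.

\begin{lemma}\label{lem:geo}
Let Assumption~\ref{as:mc} hold. In both settings, $\ker(A)=\fN$ and
$W_*=w_*+\fN$ for some $w_*$. Moreover, there is a $\mu>0$ with
$z^\top Az\le-\mu\norm z^2$ for all $z\in\fN^\perp$.
\end{lemma}

Appendix~\ref{app:geo} proves this lemma. Below, $\mu$ is any constant with
this property.

\paragraph{Discounted Setting.}
The first result covers Theorem~1 of \citet{xie2025}.

\begin{theorem}\label{thm:td}
Under Assumptions~\ref{as:mc} and~\ref{as:lr}, let $\kappa\doteq2\alpha\mu$ and
let $q$ be admissible. Then \eqref{eq:td} satisfies, for all $t\ge0$,
\[
\E\bigl[d(w_t,W_*)^2\bigr]\lesssim
\Bigl(\frac{t_0}{t+t_0}\Bigr)^{\kappa}d(w_0,W_*)^2
+\frac{\ln(t+t_0)}{(t+t_0)^q}.
\]
\end{theorem}

\citet{xie2025} state each of their bounds with a constant $\kappa'$, an
initial factor $(t_0/t)^{\lfloor\kappa'\rfloor}$, and the exponent
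$\min(2\xi-1,\lfloor\kappa'\rfloor-1)$. Our form implies theirs whenever
$\kappa'\le\kappa$, because then
\begin{equation}\label{eq:compare}
\Bigl(\frac{t_0}{t+t_0}\Bigr)^{\kappa}\le
\Bigl(\frac{t_0}{t}\Bigr)^{\lfloor\kappa'\rfloor}
\quad\text{and}\quad
\min(2\xi-1,\lfloor\kappa'\rfloor-1)\text{ is admissible}.
\end{equation}
In their Theorem~1, $\kappa'/\alpha$ is a negative definiteness constant of $A$
on $\ker(A)^\perp$. It is therefore a valid $\mu$, and we get $\kappa=2\kappa'$.

\paragraph{Average Reward Setting.}
The second result covers Theorem~2 of \citet{xie2025}. Their theorem asks for a
large $c_\beta$, whereas any $c_\beta>0$ is allowed here.

\begin{theorem}\label{thm:ar}
Under Assumptions~\ref{as:mc} and~\ref{as:lr}, let
$\kappa\doteq\alpha\min(c_\beta,\mu)$ and let $q$ be admissible. Then the error
$\Delta_t\doteq(\hat J_t-J_\pi)^2+d(w_t,W_*)^2$ of \eqref{eq:ar} satisfies, for
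all $t\ge0$,
\[
\E[\Delta_t]\lesssim\Bigl(\frac{t_0}{t+t_0}\Bigr)^{\kappa}\Delta_0
+\frac{\ln(t+t_0)}{(t+t_0)^q}.
\]
\end{theorem}

In our notation, their constant is $\kappa'=\alpha C'$, where
$-c_\beta j^2-jz^\top M\one+z^\top Az\le-C'(j^2+\norm z^2)$ for all
$(j,z)\in\R\times\fN^\perp$. Taking $z=0$ gives $C'\le c_\beta$, and taking
$j=0$ shows that $C'$ is a valid $\mu$. With this choice $\kappa=\kappa'$, so
\eqref{eq:compare} applies.

\paragraph{Stochastic Approximation.}
Both theorems follow from a result on the recursion
\begin{equation}
w_{t+1}=w_t+\alpha_tH_t(w_t). \tag{SA}\label{eq:sa}
\end{equation}
Here $w_0$ is fixed, $\{\fF_t\}$ is a filtration, and $H_t:\R^d\to\R^d$ is a
random map whose values are $\fF_{t+1}$-measurable. In the following
assumptions, $K,c>0$ and $\tau\in(0,1)$ are constants and $h:\R^d\to\R^d$ is
deterministic.

\begin{assumption}{B1}\label{as:set}
The target set $W\subseteq\R^d$ is nonempty, closed, and convex.
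\end{assumption}

Let $\Gamma$ be the projection onto $W$, and set
$L(w)\doteq\frac12d(w,W)^2$ and $\rho(w)\doteq1+d(w,W)$.

\begin{assumption}{B2}\label{as:lip}
For all $t,w,w'$, we have $\norm{H_t(w)-H_t(w')}\le K\norm{w-w'}$ and
$\norm{H_t(w)}\le K\rho(w)$.
\end{assumption}

\begin{assumption}{B3}\label{as:mix}
For all $w$ and $0\le k\le t$, almost surely
$\norm{\E[H_t(w)\mid\fF_k]-h(w)}\le K\tau^{t-k}\rho(w)$.
\end{assumption}

\begin{assumption}{B4}\label{as:drift}
For all $t$, almost surely $\inner{w_t-\Gamma(w_t)}{h(w_t)}\le-cL(w_t)$.
\end{assumption}

\begin{theorem}\label{thm:sa}
Under Assumptions~\ref{as:set}--\ref{as:drift} and~\ref{as:lr}, let
$\kappa\doteq\alpha c$ and let $q$ be admissible. Then \eqref{eq:sa} satisfies,
for all $t\ge0$,
\[
\E[L(w_t)]\lesssim\Bigl(\frac{t_0}{t+t_0}\Bigr)^{\kappa}L(w_0)
+\frac{\ln(t+t_0)}{(t+t_0)^q}.
\]
\end{theorem}

This contains Theorem~3 of \citet{xie2025}, in which $H_t(w)=H(w,Y_{t+1})$ for
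a Markov chain $\{Y_t\}$ and $h$ is the stationary mean of $H$. Their
Assumptions A1--A4 give the Lipschitz bound in~\ref{as:lip}, a unique
stationary distribution, \ref{as:set}, and~\ref{as:drift}. Their Assumption A5
supplies a matrix $G$ and a constant $C$ such that $\norm{Gw}\le C$ on $W$ and,
for all $w,y$ and $n\ge1$,
\[
\norm{H(w,y)}\le C(\norm{Gw}+1),\qquad
\norm{\E[H(w,Y_{k+n})\mid Y_k]-h(w)}\le C\tau^n(\norm{Gw}+1).
\]
Now $\norm{Gw}\le\norm G\,d(w,W)+C\lesssim\rho(w)$. By the Markov property,
\ref{as:lip} and~\ref{as:mix} therefore hold with
$\fF_t=\sigma(Y_0,\dots,Y_t)$. Their $\kappa'$ is also $\alpha c$, so
\eqref{eq:compare} gives their bound.

\section{Related Works}

The closest work is \citet{xie2025}. The rates are theirs, as is the use of $L$
as a Lyapunov function. Their analysis of the noise follows the look-back
method of \citet{bhandari2018} and \citet{srikant2019}. \citet{mitra2024}
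shortens that method by induction for a constant step size and a unique
solution. His proof retains the window, a base case for the first window, and a
step size threshold. By contrast, we only ever compare consecutive iterates.

The Poisson equation method \citep{benveniste1990} is the other main route.
\citet{haque2024} use it to obtain general finite sample bounds, and
\citet{liu2026} build the Poisson correction into the Lyapunov function; see
\citet{chen2026} for a survey of Lyapunov methods. Both papers assume a unique
solution and a Poisson solution that is Lipschitz in $w$, and under these
assumptions they obtain sharper rates than Theorem~\ref{thm:sa}. Such
regularity is natural for TD, whose updates are affine, but
Appendix~\ref{app:example} shows that it is unavailable in the generality of
Theorem~3 of \citet{xie2025}. Our proof constructs no correction, so it has no
correction term to absorb and no step size differences to estimate.

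The ingredients of our proof have earlier sources. Telescoping a covariance
along the whole past is a device from limit theory for dependent sequences; see
the version of Lindeberg's method in \citet{rio1995}. After the order of
summation is exchanged, our sum is also related to the perturbed Lyapunov
functions of \citet{kushner2003}. The quadratic identity behind
Lemma~\ref{lem:geo} is the Dirichlet form identity used for TD by
\citet{ollivier2018} and \citet{liu2021}. Measuring the error of average-reward
TD modulo a subspace follows \citet{zhang2021} and \citet{chen2025}, and the
discounted solution set was described by \citet{wang2024}.
Lemma~\ref{lem:trace} is a direct form of a classical trace calculation
\citep[Lemma~6.7]{bertsekas1996}. Our contribution is the observation that the
telescoping sum, with each increment bounded in two ways, suffices for the full
theorem.

\section{Proofs of the Main Results}

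\subsection{Proof of Theorem~\ref{thm:sa}}\label{sec:sa}

\begin{proof}
Write $u_t\doteq\E[L(w_t)]$ and $m_t\doteq t+t_0$. By
Assumption~\ref{as:mix}, $h(w)=\lim_t\E[H_t(w)]$, so $h$ obeys both bounds of
Assumption~\ref{as:lip}. Since $\rho$ is $1$-Lipschitz and $\alpha_k\le\alpha$,
we have
\begin{equation}\label{eq:step}
\norm{w_{k+1}-w_k}\lesssim\alpha_k\rho(w_k),\qquad
\rho(w_{k+1})\lesssim\rho(w_k),\qquad
\E[\rho(w_k)^2]\lesssim1+u_k .
\end{equation}
In particular, each $w_k$ is a bounded $\fF_k$-measurable vector. Define the
noise term
\[
g_t(w)\doteq\inner{w-\Gamma(w)}{H_t(w)-h(w)}.
\]
Expanding the square in $L(w_{t+1})\le\frac12\norm{w_{t+1}-\Gamma(w_t)}^2$ and
using Assumption~\ref{as:drift} gives
\begin{equation}\label{eq:drift}
u_{t+1}-(1-c\alpha_t)u_t\lesssim
\alpha_t\bigl|\E[g_t(w_t)]\bigr|+\alpha_t^2(1+u_t).
\end{equation}

\emph{Telescoping the noise.}
Keep the function $g_t$ fixed and move its argument along the trajectory:
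\begin{equation}\label{eq:tele}
\E[g_t(w_t)]=\E[g_t(w_0)]+\sum_{k=0}^{t-1}\E\bigl[g_t(w_{k+1})-g_t(w_k)\bigr].
\end{equation}
We bound the absolute value of the $k$-th summand in two ways.

First, both factors of $g_t(w)$ have Lipschitz constant $\lesssim1$ and norm
$\lesssim\rho(w)$. Hence
$|g_t(w')-g_t(w)|\lesssim\norm{w'-w}(\rho(w)+\rho(w'))$. By \eqref{eq:step},
this gives the bound $\alpha_k(1+u_k)$, up to a constant.

Second, condition on $\fF_k$ and apply Assumption~\ref{as:mix} at
$w_k$.\footnote{The assumption holds at finitely valued $\fF_k$-measurable
vectors by considering each value separately. Such vectors approximate $w_k$
uniformly, and $H_t$, $h$, and $\rho$ are Lipschitz.} This yields
\[
\bigl|\E[g_t(w_k)]\bigr|\lesssim\tau^{t-k}\,\E[\rho(w_k)^2]\qquad(0\le k\le t).
\]
Used at $k$ and at $k+1$, together with \eqref{eq:step}, this gives the bound
$\tau^{t-k}(1+u_k)$, up to a constant. Used at $k=0$, it also bounds the first
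term of \eqref{eq:tele}.

We insert the smaller of the two bounds into \eqref{eq:drift}. For every
$t\ge0$,
\begin{equation}\label{eq:key}
u_{t+1}-(1-c\alpha_t)u_t\lesssim\alpha_t\tau^t(1+u_0)
+\alpha_t\sum_{k=0}^{t}\min(\alpha_k,\tau^{t-k})(1+u_k),
\end{equation}
where the term $k=t$ accounts for the last term of \eqref{eq:drift}.

\emph{Summing.}
The rest of the proof is deterministic. It uses two numerical series, which are
estimated in Appendix~\ref{app:series}.

\begin{lemma}\label{lem:series}
With $\varepsilon_k\doteq m_k^{-2\xi}\ln m_k$, we have
\[
\sum_{t\ge0}m_{t+1}^\kappa\alpha_t\tau^t\lesssim m_0^{\kappa-\xi},\qquad
\sum_{t\ge k}m_{t+1}^\kappa\alpha_t\min(\alpha_k,\tau^{t-k})
\lesssim m_k^\kappa\varepsilon_k .
\]
\end{lemma}

Let $y_t\doteq m_t^\kappa u_t\ge0$. Since $c\alpha_t\ge\kappa/m_t$, we have
$m_{t+1}^\kappa(1-c\alpha_t)\le m_t^\kappa\exp(\kappa/m_t-c\alpha_t)\le
m_t^\kappa$, whatever the sign of $1-c\alpha_t$. Multiply \eqref{eq:key} by
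$m_{t+1}^\kappa$, sum over $t<T$, and exchange the two sums.
Lemma~\ref{lem:series} gives
\[
y_T\lesssim y_0+\Bigl(m_0^{\kappa-\xi}+\sum_{k<T}m_k^\kappa\varepsilon_k\Bigr)
+\sum_{k<T}\varepsilon_ky_k .
\]
Because $q\le2\xi-1\le\xi$ and $q<\kappa$, the bracket is at most
\[
m_T^{\kappa-q}+\ln m_T\sum_{k<T}m_k^{\kappa-q-1}\lesssim m_T^{\kappa-q}\ln m_T ,
\]
and the right side increases with $T$. Because $\xi>\frac12$, we also have
$\sum_k\varepsilon_k\lesssim\sum_k(k+2)^{-\xi-1/2}\lesssim1$. Gronwall's
inequality (Lemma~\ref{lem:gronwall}) now gives
$y_T\lesssim y_0+m_T^{\kappa-q}\ln m_T$. Dividing by $m_T^\kappa$ proves the
theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:td}}\label{sec:td}

We begin with facts that hold in both settings. Let
$\fF_t\doteq\sigma(S_0,A_0,\dots,A_{t-1},S_t)$ and
$O_t\doteq(S_t,A_t,S_{t+1})$. For $f:\fS\times\fA\times\fS\to\R$, define the
vector $\bar f$ by $\bar f(s)\doteq\sum_{a,s'}\pi(a|s)p(s'|s,a)f(s,a,s')$.

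\begin{lemma}\label{lem:trace}
Under Assumption~\ref{as:mc}, there is a $\tau\in(0,1)$ such that, for all $f$
and $0\le k\le t$,
\[
\norm{\E[f(O_t)e_t\mid\fF_k]-M\bar f}
+\bigl|\E[f(O_t)\mid\fF_k]-d_\pi^\top\bar f\bigr|
\lesssim\tau^{t-k}\norm f_\infty ,
\]
with a constant independent of $f$.
\end{lemma}

Appendix~\ref{app:trace} contains the calculation. Consider the TD error
\[
\delta_w(s,a,s')\doteq r(s,a)-J+\gamma x(s')^\top w-x(s)^\top w .
\]
Let $z$ be $w$ minus its projection onto $W_*=w_*+\fN$, so that
$z\in\fN^\perp$ and $\norm z=d(w,W_*)$. Adding an element of $\fN$ to $w$ does
not change $\delta_w$, so $\delta_w=\delta_{w_*+z}$. Together with \eqref{eq:M}
and Lemma~\ref{lem:geo}, this gives
\begin{equation}\label{eq:delta}
\norm{\delta_w}_\infty\lesssim1+\norm z,\qquad
M\bar\delta_w=Aw+b=Az,\qquad z^\top Az\le-\mu\norm z^2 .
\end{equation}
Also $\norm{e_t}\le\max_s\norm{x(s)}/(1-\gamma\lambda)$.

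\begin{proof}[Proof of Theorem~\ref{thm:td}]
Take $W=W_*$, $H_t(w)=\delta_w(O_t)e_t$, and $h(w)=Aw+b$.
Lemma~\ref{lem:geo} gives \ref{as:set}. The map $H_t$ is affine with uniformly
bounded coefficients, so the first bound in \eqref{eq:delta} gives
\ref{as:lip}. Lemma~\ref{lem:trace} with $f=\delta_w$ gives \ref{as:mix}.
Finally, $\inner z{h(w)}=z^\top Az\le-2\mu L(w)$, which is \ref{as:drift} with
$c=2\mu$. Theorem~\ref{thm:sa} yields the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}

\begin{proof}
We rescale the error in the reward estimate. Put $c\doteq\min(c_\beta,\mu)$,
$\theta\doteq1+\norm{M\one}/c$, and $j_t\doteq\theta(\hat J_t-J)$. The pair
$(j_t,w_t)$ follows \eqref{eq:sa} in $\R^{1+d}$ with
\[
H_t(j,w)=\begin{bmatrix}c_\beta\bigl(\theta(R_{t+1}-J)-j\bigr)\\
\bigl(\delta_w(O_t)-j/\theta\bigr)e_t\end{bmatrix},\qquad
h(j,w)=\begin{bmatrix}-c_\beta j\\ Aw+b-(j/\theta)M\one\end{bmatrix}.
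\]
Take $W=\{0\}\times W_*$, which satisfies \ref{as:set}. With $z$ as above,
$L(j,w)=\frac12(j^2+\norm z^2)$. The functions $c_\beta(\theta(r-J)-j)$ and
$\delta_w-j/\theta$ are affine in $(j,w)$, and by \eqref{eq:delta} their sup
norms are $\lesssim\rho(j,w)$. This gives \ref{as:lip}, and
Lemma~\ref{lem:trace} applied to these two functions gives \ref{as:mix}. Since
$\norm{M\one}/\theta\le c$,
\[
\inner{(j,z)}{h(j,w)}=-c_\beta j^2+z^\top Az-\frac j\theta z^\top M\one
\le-c(j^2+\norm z^2)+c|j|\norm z\le-cL(j,w),
\]
which is \ref{as:drift}. Theorem~\ref{thm:sa} and the inequalities
$\Delta_t\le2L(j_t,w_t)\le\theta^2\Delta_t$ yield the claim.
\end{proof}

\section{Conclusion}

We have proved the $L^2$ rates of \citet{xie2025} from one telescoping sum, one
lemma of linear algebra, and a direct calculation with the eligibility trace.
The bounds hold for all $\alpha>0$, $c_\beta>0$, and $t_0\ge2$, with constants
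independent of $t_0$ and of the initial iterate. One limitation is that we do
not track how the constants depend on the problem or on $\alpha$, and they can
be large. Another is that we keep the logarithm and the exponent $2\xi-1$ of the
original statements, which we do not claim to be optimal. Whether the same
telescoping also shortens proofs of high probability bounds is left for future
work.

\appendix

\section{Auxiliary Lemmas}

The proofs quote two textbook facts. The projection onto a nonempty closed
convex subset of $\R^d$ is $1$-Lipschitz \citep[Chapter~5]{beck2017}. Under
Assumption~\ref{as:mc}, $d_\pi$ is strictly positive and there is a
$\sigma\in(0,1)$ with
\begin{equation}\label{eq:ergodic}
|P^n(s,s')-d_\pi(s')|\lesssim\sigma^n\qquad\text{for all }s,s'\text{ and }n\ge0
\end{equation}
\citep[Chapter~1 and Theorem~4.9]{levin2017}. We also use the following form of
Gronwall's inequality.

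\begin{lemma}\label{lem:gronwall}
Let $\eta_k\ge0$ and let $B_T\ge0$ be nondecreasing. If
$y_T\le B_T+\sum_{k<T}\eta_ky_k$ for all $T\ge0$, then
$y_T\le B_T\prod_{k<T}(1+\eta_k)\le B_T\exp(\sum_{k<T}\eta_k)$.
\end{lemma}

\begin{proof}
Induct on $T$, using $B_k\le B_T$ and
$1+\sum_{k<T}\eta_k\prod_{i<k}(1+\eta_i)=\prod_{k<T}(1+\eta_k)$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

\begin{proof}
The matrix
$Q\doteq\gamma P_\lambda=\gamma(1-\lambda)\sum_{i\ge0}(\gamma\lambda)^iP^{i+1}$
has nonnegative entries. It satisfies $Q\one=\chi\one$ and
$d_\pi^\top Q=\chi d_\pi^\top$, where $\chi=\gamma(1-\lambda)/(1-\gamma\lambda)$.
Expanding the square shows that, for every $v$,
\[
v^\top D(I-Q)v=(1-\chi)\sum_sd_\pi(s)v(s)^2
+\frac12\sum_{s,s'}d_\pi(s)Q(s,s')\bigl(v(s)-v(s')\bigr)^2 .
\]
If $\gamma<1$, then $\chi<1$ and the right side is positive unless $v=0$. If
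$\gamma=1$, then $\chi=1$ and $Q\ge(1-\lambda)P$ entrywise, so by
irreducibility it is positive unless $v$ is constant. Taking $v=Xz$, we get
$z^\top Az<0$ for every $z\notin\fN$. Compactness of the unit sphere of
$\fN^\perp$ gives $\mu$; if $\fN^\perp=\{0\}$, any $\mu$ works. For $z\in\fN$ we
have $(\gamma P-I)Xz=0$, so $Az=0$ by \eqref{eq:M}. Hence $\ker(A)=\fN$.

It remains to find a solution. Let $z\in\fN$. If $\gamma<1$, then $z^\top M=0$.
If $\gamma=1$, then $z^\top M$ is a multiple of $d_\pi^\top$, which annihilates
both $P-I$ and $r_\pi-J\one$. In either case \eqref{eq:M} gives $z^\top A=0$ and
$z^\top b=0$. So $b\in\fN^\perp$, and $A$ maps $\fN^\perp$ into itself. This
restriction is injective, hence onto, and therefore $Aw_*=-b$ for some $w_*$.
Then $W_*=w_*+\ker(A)=w_*+\fN$.
\end{proof}

\section{Proofs in Section~\ref{sec:sa}}

\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}

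\begin{proof}
Write $t=k+n$. Then $\alpha_t\le\alpha_k=\alpha m_k^{-\xi}$ and
$m_{t+1}/m_k=1+(n+1)/m_k\le n+2$. With $k=0$, the first series is thus at most
$\alpha m_0^{\kappa-\xi}\sum_n(n+2)^\kappa\tau^n\lesssim m_0^{\kappa-\xi}$. For
the second, it suffices to show that
\[
\sum_{n\ge0}\Bigl(1+\frac{n+1}{m_k}\Bigr)^\kappa\min(\alpha_k,\tau^n)
\lesssim\alpha_k\ln m_k .
\]
Let $N\doteq2\ln m_k/\ln(1/\tau)$. There are $\lesssim\ln m_k$ terms with
$n\le N$, and each is $\lesssim\alpha_k$ because $N+1\lesssim m_k$. Each
remaining term is at most $(n+2)^\kappa\tau^n\lesssim\tau^{n/2}$, so their sum
is $\lesssim\tau^{N/2}=1/m_k\lesssim\alpha_k$.
\end{proof}

\section{Proofs in Section~\ref{sec:td}}

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

\begin{proof}
By scaling, assume $\norm f_\infty\le1$, and put $n\doteq t-k$. We compare
\[
\E[f(O_t)e_t\mid\fF_k]=\sum_{i=0}^t(\gamma\lambda)^i\,
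\E[x(S_{t-i})f(O_t)\mid\fF_k]
\quad\text{with}\quad
M\bar f=\sum_{i\ge0}(\gamma\lambda)^iX^\top DP^i\bar f .
\]
For $i\le n$, the Markov property gives
\[
\E[x(S_{t-i})f(O_t)\mid\fF_k]=\sum_sP^{n-i}(S_k,s)\,x(s)\,(P^i\bar f)(s).
\]
By \eqref{eq:ergodic}, its distance from $X^\top DP^i\bar f$ is
$\lesssim\sigma^{n-i}$. In both series, the terms with $i>n$ have total norm
$\lesssim(\gamma\lambda)^{n+1}$. The norm of the difference is therefore
$\lesssim(n+1)\max(\gamma\lambda,\sigma)^n\lesssim\tau^n$ for any fixed
$\tau\in(\max(\gamma\lambda,\sigma),1)$. Finally,
$\E[f(O_t)\mid\fF_k]=(P^n\bar f)(S_k)$, whose distance from $d_\pi^\top\bar f$
is $\lesssim\sigma^n$ by \eqref{eq:ergodic}.
\end{proof}

\section{An Example without a Lipschitz Poisson Solution}\label{app:example}

This example supports the comparison with earlier methods and is not used in
the proofs. Let $\{Y_t\}$ be the Markov chain on sign sequences
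$y=(y_0,y_1,\dots)$ that prepends an independent fair sign at each step, and let
$\mathcal P$ be its transition operator. Its only stationary distribution is the
fair product measure. For $w\in\R$, let $\psi_n(w)$ be the distance from $w$ to
the complement of $I_n\doteq(2^{-n-1},2^{-n})$, and set
\[
\phi(w,y)\doteq\sum_{n\ge0}y_n\psi_n(w),\qquad H(w,y)\doteq-w+\phi(w,y).
\]
The intervals $I_n$ are disjoint, so $\phi$ is bounded and $1$-Lipschitz in
$w$. Moreover,
\[
(\mathcal P^i\phi)(w,y)=\sum_{n\ge i}y_{n-i}\psi_n(w),\qquad\text{so}\qquad
|\mathcal P^i\phi|\le2^{-i}.
\]
Thus $h(w)=-w$, and Assumptions A1--A5 of \citet{xie2025} hold with $W=\{0\}$
and $G=1$.

Suppose that $V-\mathcal PV=H-h=\phi$ and that $V(\cdot,y)$ is
$\ell$-Lipschitz for every $y$. Then
$\sum_{i=0}^n\mathcal P^i\phi=V-\mathcal P^{n+1}V$ is $2\ell$-Lipschitz in $w$
for every $n$. But for $y=(1,1,\dots)$ and $w\in I_n$, this sum equals
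$(n+1)\psi_n(w)$, which has slopes $\pm(n+1)$. This is a contradiction for
large $n$, so no Poisson solution is Lipschitz in $w$ uniformly in $y$.

\end{document}
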